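# EXACT LOCAL WHITTLE ESTIMATION AND OPTIMAL RATES FOR FRACTIONAL INTEGRATION WITH MISSING OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

The memory parameter $d$ of a fractionally integrated linear process with a polynomial trend is estimated semiparametrically when $K$ of the $n$ observations are missing. The missing dates are independent of the process, the short-memory spectrum is bounded, and $d$ lies in a known bounded interval of any width. Under the usual bandwidth condition and a summability condition, a two-step local Whittle estimator based on exact differencing and $m$ frequencies keeps the complete-data $N(0,\frac14)$ limit. This holds for every $d$ if there are $o(m)$ gaps of total length $o(n)$, and for every $d>0$ if observations are deleted independently with any fixed probability below one. The minimax rate is determined for every $d$, both under such random deletion and under the least favourable pattern with $K$ at most a small multiple of $n$. In the second case it has transitions at $d=0$ and $d=-\frac12$.

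**1. Introduction.** Robinson [14] showed that the local Whittle estimator of the memory parameter $d$ has a $N(0,\frac14)$ limit when $|d|<\frac12$. Shimotsu and Phillips [16] obtained the same limit for every $d$ by differencing the data exactly before taking Fourier transforms. They assumed a known initial value and a search interval of width at most $\frac92$. Unknown means and trends were treated in [1, 15], and [3] compares the resulting procedures. The conclusion of this work is that all values of $d$ are equally easy to estimate, so that a single general-purpose method suffices.

That conclusion rests on an identity: the filter $(1-L)^d$ turns a sample with memory $d$ into a sample with memory zero. The identity needs every observation. One missing value makes all later fractional differences unavailable. Interpolation is not an evident remedy, because its errors add to the spectrum an unknown amount that depends on all frequencies.

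Parametric long-memory models with missing data can be fitted by state space methods [12]. Wavelet estimators for gappy series are proposed in [6, 10], and sampling at renewal times is studied in [11]. We know of no semiparametric theory that covers general patterns and all values of $d$, and of no minimax lower bound that reflects the missing values.

This paper determines how much of a sample can be lost before general-purpose estimation at the usual rate becomes impossible. Let the short-memory spectrum have smoothness $\beta\le2$ at the origin. The complete-data minimax rate is then $m_*^{-1/2}$, where $m_*=n^{2\beta/(2\beta+1)}$ [7]. Suppose that $K$ values are missing, with $K/n$ below a small constant. We prove that this rate is attainable for all patterns if and only if $K=O(K^*)$, where $K^*$ is given by Table 1 with $m=m_*$. For larger $K$ we find the slower optimal rate. When $K=o(K^*)$ and $m$ satisfies the bandwidth condition of [16], our estimator has the same first-order expansion as the exact local Whittle estimator computed from the complete sample.

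TABLE 1. *Number of missing values tolerated at bandwidth $m$*

| | $d<-\frac12$ | $d=-\frac12$ | $-\frac12<d<0$ | $d\ge0$ |
|---|---|---|---|---|
| $K^*$ | $m$ | $m\log n$ | $n(m/n)^{-2d}$ | $n$ |

Independent deletion with a fixed probability gives a sharper contrast. If $d>0$, deleting 99 percent of the data has no first-order cost. If $d<0$, deleting 1 percent changes the optimal rate to $n^{-\beta/(2\beta+1+4|d|)}$.

Exact differencing turns the missing values into regressors. We project them out and then undo the mixing of frequencies that the projection causes. This step inverts the entrywise square of a projection matrix, a device from variance estimation [8, 5]. Related corrections for masked data appear in [13, 9]. Its cost is governed by the leverage of the regressors at each frequency, and the main technical step is to bound that leverage for every pattern and every $d$. The bound builds on a translation argument of Borwein and Erdélyi [4]. The lower bounds use two-point alternatives of the kind introduced in [7].

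**2. Exact local Whittle estimation with missing observations.** Let
$$X_t=\mu_t+(1-L)^{-d_0}u_tI\{t\ge1\},\qquad t=1,\dots,n. \tag{1}$$
Here $d_0$ belongs to a known interval $[\Delta_1,\Delta_2]$, $\mu_t$ is an unknown polynomial of degree at most $q$, and $u_t$ is stationary with mean zero and spectral density $f_u$. The values at the dates in a set $M$ are missing, and $O$ is the set of observed dates. The set $M$ is nonrandom, or independent of $u$ and conditioned upon. Put $K=|M|$ and $\kappa=K/n$. A *gap* is a maximal run of missing dates.

Frequencies $\lambda_j=2\pi j/n$ are indexed by $j\in\mathbb Z_n$, and $|j|$ is the distance from $j$ to $0$ in $\mathbb Z_n$. For $v\in\mathbb C^n$ write
$$\hat v_j=n^{-1/2}\sum_{t=1}^nv_te^{it\lambda_j},\qquad I_v(\lambda_j)=|\hat v_j|^2/(2\pi).$$
Let $D(x)$ be the circulant matrix that multiplies $\hat v_j$ by $x_j$. Let $Q_{[jj']}$ denote the entries of a matrix $Q$ in the Fourier basis, and $\mathbb C^M$ the vectors supported on $M$.

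The lower triangular Toeplitz matrix of $(1-L)^d$ is $T_d$. Put $\sigma_j=|1-e^{i\lambda_j}|$ for $j\ne0$, and $\sigma_0=\sigma_1$. The circulant with eigenvalues $(1-e^{i\lambda_j})^d$ for $j\neq0$ and $\sigma_0^d$ for $j=0$ is $C_d$. Both $T_d$ and $C_d$ are groups in $d$.

2.1. *The estimator.* Fix an integer $k\ge\max(\Delta_2+2,q+1)$, and put
$$O_k=\{t:k<t\le n,\ \{t-k,\dots,t\}\subset O\},\qquad \delta_n=1/\log n.$$

*Step 1 (pilot).* Let $\tilde\gamma(h)$ be the average of $\Delta^kX_t\,\Delta^kX_{t+|h|}$ over the $t$ with $t,t+|h|\in O_k$. Take a smooth even function $w\not\equiv0$, supported in $[-1,1]$, whose Fourier transform is nonnegative. With $A(R)=\sum_hw(h/R)\tilde\gamma(h)$ and $R=\exp\sqrt{\log n}$, set
$$\tilde d=k-\frac{\log\{A(R)/A(2R)\}}{\log4}.$$
Set $\tilde d=\Delta_1$ if this is undefined. Truncate $\tilde d$ to $[\Delta_1,\Delta_2]$ and round it to the nearest multiple $\bar d$ of $\delta_n$. This is Le Cam's discretization. The remaining steps use $d=\bar d$.

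*Step 2 (exact differencing).* Let $P$ be the orthogonal projection onto the complement of the span of $T_d\mathbb C^M$ and the images under $T_d$ of the polynomials of degree at most $q$. Put $\tilde u=PT_dX$. This vector depends on neither the missing values nor the trend.

*Step 3 (reconstruction).* Put $f_j=\sigma_j^{-2d}$. Given an even sequence $F_j\ge f_j$, let $S=D((f/F)^{1/2})$, and let $\Pi$ be the orthogonal projection onto the complement of $SC_d\mathbb C^M$. Define the leverages and the mixing matrix by
$$p_j=1-\Pi_{[jj]},\qquad H_{jj'}=|\Pi_{[jj']}|^2.$$
The reconstructed periodogram is
$$\tilde I_j=\frac{F_j}{f_j}\sum_{j'\in\mathbb Z_n}(H^{-1})_{jj'}\,I_{\Pi S\tilde u}(\lambda_{j'}). \tag{2}$$
We take $F_j=f_j+N$. If $d\ge0$, then $N=0$. If $d<0$, then $N$ is the smallest nonnegative number for which $\max_jp_j\le\frac13$.

*Step 4 (local Whittle equation).* Let $l$ be the smallest $j\ge1$ such that $f_j\ge N$ or $j\ge m/2$. Let $\nu_j$ be $\log j$ minus its average over $l\le j\le m$. The estimator $\hat d$ is the root in $[d-2\delta_n,d+2\delta_n]$ of
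$$\Psi(\xi)=\sum_{j=l}^m\nu_j(j/m)^{2(\xi-d)}\tilde I_j. \tag{3}$$
If some quantity is undefined, or there is not exactly one root, put $\hat d=\bar d$.

2.2. *Asymptotic normality.* Fix $\beta\in(0,2]$ and $L_0\ge3$.

ASSUMPTION 1. $L_0^{-1}\le2\pi G_0\le L_0$, and $|f_u(\lambda)-G_0|\le L_0|\lambda|^\beta$ for all $\lambda$.

ASSUMPTION 2. $u_t=\sum_{r\ge0}c_r\varepsilon_{t-r}$, with $\sum_rrc_r^2\le L_0$.

ASSUMPTION 3. The first four moments of $\varepsilon_t$ given its past are constants $0,1,\mu^{(3)},\mu^{(4)}$, with $\mu^{(4)}\le L_0$.

ASSUMPTION 4. $m^{1+2\beta}(\log m)^2/n^{2\beta}\to0$, and $\log n=o(m^\gamma)$ for every $\gamma>0$.

Assumptions 3 and 4 correspond to Assumptions 3′ and 4′ of [16]. Assumptions 1 and 2 restrict the spectrum at all frequencies, since missing values carry power from all frequencies to the origin.

Write $d^-=\min(d,0)$, and define
$$N_*(d)=\kappa\Big/\int_\kappa^1x^{2d^-}dx, \tag{4}$$
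with $N_*=0$ if $K=0$. For fixed $d$ and $\kappa\le\frac12$, this has order $\kappa$ if $d>-\frac12$, order $\kappa/\log(1/\kappa)$ if $d=-\frac12$, and order $\kappa^{-2d}$ if $d<-\frac12$. Define also the *coverage*
$$r_n=\min_{h\in\mathbb Z_n}n^{-1}\#\{t\in O_k:\ t+h\in O_k\pmod n\}.$$

THEOREM 2.1. *Let $d_0\in[\Delta_1,\Delta_2]$ be fixed, and let Assumptions 1–4 hold. Suppose that one of the following holds:*

(a) *$N_*(d_0)(m/n)^{2d_0^-}\to0$; equivalently, $K=o(K^*)$ with $K^*$ as in Table 1;*

(b) *$K=o(n)$ and the number of gaps is $o(m)$;*

(c) *$d_0>0$, the longest gap has length at most $n^{o(1)}$, and $r_n\ge n^{-o(1)}$.*

*Then, with $\nu_j^0=\log j-m^{-1}\sum_{r=1}^m\log r$,*
$$m^{1/2}(\hat d-d_0)=-\frac1{2m^{1/2}}\sum_{j=1}^m\nu_j^0\,2\pi I_\varepsilon(\lambda_j)+o_p(1)\ \xrightarrow{d}\ N(0,\tfrac14). \tag{5}$$
*In particular, (5) holds for $d_0>0$ when each date is observed independently with a fixed probability $\rho>0$.*

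REMARK 1. The linear term in (5) is the one obtained in [16], Section 4.2. When the assumptions of that paper also hold, $\hat d$ differs by $o_p(m^{-1/2})$ from the exact local Whittle estimator that uses the complete sample and the true trend.

2.3. *Optimal rates.* Put
$$b_n(d)=\max\Big\{n^{-1/(2\beta+1)},\ \big(N_*(d)^2/n\big)^{1/(2\beta+1-4d^-)}\Big\}. \tag{6}$$
Let $\mathcal P$ be the class of models (1) with $d_0\in[\Delta_1,\Delta_2]$ that satisfy Assumptions 1–3. Let $\mathcal P_n(d_*)$ be the subclass with $|d_0-d_*|\le\delta_n$.

THEOREM 2.2. (a) *There is $\kappa_0>0$, depending only on $\Delta_1,\Delta_2$ and $k$, such that the estimator with $m=\lfloor nb_n(\bar d)\rfloor$ satisfies*
$$\hat d-d_0=O_p\big(b_n(d_0)^\beta\big)$$
*uniformly over $\mathcal P$ and over all $M$ with $K\le\kappa_0n$.*

(b) *Let $d_*\in(\Delta_1,\Delta_2)$ and $K=K_n\le n/2$. There are $c>0$ and patterns $M$ of size $K$ such that*
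$$\liminf_{n\to\infty}\ \inf_{\check d}\ \sup_{\mathcal P_n(d_*)}\Pr\big(|\check d-d_0|\ge c\,b_n(d_*)^\beta\big)\ge\tfrac13, \tag{7}$$
*where the infimum is over all estimators. This remains true if $u$ is Gaussian and $\mu_t=0$.*

The bounds match, because $b_n(d)\asymp b_n(d')$ whenever $|d-d'|=O(\delta_n)$.

THEOREM 2.3. *Let each date be observed independently with a fixed probability $\rho\in(0,1)$. For every $d_*\in(\Delta_1,\Delta_2)$, the minimax rate over $\mathcal P_n(d_*)$ is*
$$n^{-\beta/(2\beta+1-4d_*^-)}.$$
*That is, (7) holds with this rate, and one estimator, which does not use $d_*$, attains it in probability uniformly over $\mathcal P_n(d_*)$.*

REMARK 2. For $d<0$, the least favourable pattern acts like added white noise of level $N_*(d)$. The transition at $-\frac12$ agrees with Kolmogorov's interpolation formula. A single missing value can be recovered exactly from an infinite stationary record when the reciprocal of the spectral density is not integrable, which here means $d\le-\frac12$.

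REMARK 3. We have not sought the best $\kappa_0$. Some restriction is natural, since deleting every second date folds frequency $\pi$ onto the origin. The optimal bandwidths use $\beta$, and a limit distribution is proved only in the cases of Theorem 2.1. The results are asymptotic, and finite-sample performance is not examined here.

**3. Proofs.** The symbols $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ denote the operator, Hilbert–Schmidt and trace norms. For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. A random variable is $O_2(x)$ if its root mean square is $O(x)$. Constants do not depend on $n$, $M$ or the member of $\mathcal P$, unless a fixed $d_0$, $d_*$ or $\rho$ is under discussion. Throughout, $n$ is large.

3.1. *Expansion of the estimator.* In every case of the theorems that concerns $\hat d$, we have $r_n\ge n^{-o(1)}$. For small $\kappa$ this holds because $O_k$ omits at most $k+(k+1)K$ dates. For random deletion it follows from (12) below.

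By Lemma 4.7, with probability tending to one, $\bar d$ is one of the at most three grid points within $\delta_n$ of $d_0$. It therefore suffices to analyse Steps 2–4 at a nonrandom $d$ with
$$\theta=d-d_0,\qquad|\theta|\le\delta_n.$$
Then $\tilde u=PY$, where $Y=T_\theta u$.

Call a real vector $a$ *admissible* if it is supported on $[l,m]$ and $|a_j|\le(1+\log(m/j))^3$. With $x_j=a_jF_j/f_j$, put
$$e(a)=\big(x'H^{-1}x-|a|^2\big)^{1/2}+(\log n)^2|H^{-1}x|_\infty .$$
Let $\bar e$ be the supremum of $e(a)$ over admissible $a$, and let $G_\theta=G_0\lambda_m^{2\theta}\asymp1$. Lemmas 4.2(b) and 4.3(a) give
$$\sum_ja_j\tilde I_j=G_\theta\sum_ja_j(j/m)^{2\theta}|\hat\varepsilon_j|^2+O_2\big(\bar e+m(m/n)^\beta+(\log n)^5\big). \tag{8}$$
Replacing $|\hat\varepsilon_j|^2$ by its mean $1$ costs a further $O_2(m^{1/2})$. Put
$$\eta_n=m^{-1/2}+(m/n)^\beta+\bar e/m.$$
In every application below, $\eta_n=o(\delta_n)$ and $(\log n)^5=o(m^{1/2})$.

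On the search interval, the weights in $\Psi$, $\Psi'$ and $\Psi''$ are bounded multiples of admissible vectors. Since $\sum\nu_j=0$, (8) yields
$$\Psi(d_0)=O_2(m\eta_n),\qquad\Psi'(d_0)=2G_\theta\sum\nu_j^2+O_2(m\eta_n),\qquad E|\Psi''(\xi)|\le Cm.$$
Integrating the last bound gives $\sup_\xi|\Psi'(\xi)-\Psi'(d_0)|=O_p(m\delta_n)$. Also $\sum\nu_j^2\ge cm$, because $l\le\lceil m/2\rceil$. The point $d_0$ is at least $\delta_n$ from both ends of the interval. Hence, with probability tending to one, $\Psi$ has exactly one root there, and
$$\hat d-d_0=-\frac{\Psi(d_0)}{2G_\theta\sum\nu_j^2}\,(1+o_p(1))=O_p(\eta_n). \tag{9}$$

It remains to bound $\bar e$. When $\max_jp_j\le\frac13$, Lemma 4.3(b) gives
$$e(a)\le\Big[\sum_ja_j^2\big\{(F_j/f_j)^2(1+11p_j)-1\big\}\Big]^{1/2}+C(\log n)^5\max_{l\le j\le m}F_j/f_j. \tag{10}$$

3.2. *Proof of Theorem 2.1.* We first show that $\bar e=o(m^{1/2})$ and $l=o(m)$. Under (c), $l=1$ and the claim is Lemma 4.6.

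Under (a) or (b), we check that $\max_jp_j\le\frac13$ and that, for each $\zeta\in(0,1)$,
$$\max_{\zeta m\le j\le m}(p_j+N/f_j)\to0. \tag{11}$$
Both conditions imply $\kappa\to0$; for (a), use $N_*(d_0)\ge\kappa^{1-2d_0^-}$. If $d\ge0$, Lemma 4.5(a) gives the claim, so let $d<0$.

Under (a), $N_*(d)/f_j\to0$ uniformly on $[\zeta m,m]$, and Lemma 4.5(b) applies. Under (b) we may assume $d_0<0$, since otherwise (a) holds. If $g$ is the number of gaps, Lemma 4.5(c) gives $N\le(Cg/n)^{-2d}$ and $p_j\le C(\kappa+g/j)$. This proves (11).

By (11), $l=o(m)$, and hence $F_j/f_j\le2$ on $[l,m]$. In the sum in (10), the terms with $j<\zeta m$ contribute at most $Cm\int_0^\zeta(1-\log x)^6dx$, and the others contribute $o(m)$. Letting $\zeta\to0$ gives $\bar e=o(m^{1/2})$.

Now (8) and Assumption 4 give
$$\Psi(d_0)=G_\theta\sum\nu_j|\hat\varepsilon_j|^2+o_p(m^{1/2}).$$
The vectors $\nu$ and $\nu^0$ both sum to zero, and $|\nu-\nu^0|^2=o(m)$ because $l=o(m)$. Also $|\nu^0|^2\sim m$. So (9) gives the expansion in (5), whose linear term is the same at every grid point. Under Assumptions 3 and 4,
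$$m^{-1/2}\sum_{j=1}^m\nu_j^0\,2\pi I_\varepsilon(\lambda_j)\xrightarrow{d}N(0,1)$$
by [14], proof of Theorem 2. This proves (5).

For independent deletion, put $r(h)=n^{-1}\#\{t\in O:t+h\in O\pmod n\}$. The bounded differences inequality and a union bound show that, with probability tending to one,
$$r_n\ge\tfrac12\rho^{2k+2},\qquad\max_{h\ne0}|r(h)-\rho^2|\le C(n^{-1}\log n)^{1/2}. \tag{12}$$
Another union bound shows that the longest gap is at most $C\log n$ with probability tending to one. Thus (c) applies. □

3.3. *Proof of the upper bounds.* For Theorem 2.2(a), choose $\kappa_0$ so small that $r_n\ge\frac12$ and Lemma 4.5(a),(b) give $\max_jp_j\le\frac13$ and $N\le CN_*(d)$. By the definition of $l$,
$$F_j/f_j\le C\{1+N_*(d)(m/n)^{2d^-}\},\qquad l\le j\le m.$$
With $b=b_n(d)$, (10) and (6) give
$$\eta_n\le Cb^\beta+C(nb)^{-1/2}\{1+N_*(d)b^{2d^-}\}\le Cb^\beta.$$
Both $b$ and $1/m$ are bounded by negative powers of $n$, so (9) applies and proves the result.

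For Theorem 2.3, take $m=\lfloor nb\rfloor$ with $b=n^{-1/(2\beta+1-4d^-)}$ and $d=\bar d$. If $d>2\delta_n$, use the estimator as defined. If $d\le2\delta_n$, use instead the constant sequence $F_j=\max_rf_r$ and $l=\lceil m/2\rceil$.

When $d_*>0$, the first case occurs with probability tending to one, and Lemma 4.6 gives $\bar e=o(m^{1/2})$.

When $d_*\le0$, the second case occurs with probability tending to one. Then $SC_d$ is a multiple of a unitary circulant, so
$$H_{jj'}=\Big|n^{-1}\sum_{t\in O}e^{it\lambda_{j-j'}}\Big|^2.$$
This is a circulant with eigenvalues $r(h)$. The eigenvalue $r(0)$ is the largest and belongs to the constant vector. By (12), $H\succeq cI$. For $x$ with at most $m$ nonzero entries, (12) also gives
$$|H^{-1}x-\rho^{-2}x|\le C(n^{-1}\log n)^{1/2}|x|+Cn^{-1/2}\Big|\sum_jx_j\Big|\le C(m/n)^{1/2}|x|.$$
For admissible $a$ we have $|x|_\infty\le Cb^{2d^-}$, so $\bar e\le Cm^{1/2}b^{2d^-}$.

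In both cases $\eta_n\le Cb^\beta$, and (9) completes the proof. □

3.4. *Proof of the lower bounds.* Write $d=d_*$. Let $b=b_n(d)$ for Theorem 2.2 and $b=n^{-1/(2\beta+1-4d^-)}$ for Theorem 2.3. Put $\theta=c_1b^\beta$, where $c_1$ is small.

*The two models.* Both are Gaussian with $\mu_t=0$. In the first, $d_0=d$ and $u_t$ is standard white noise. In the second, $d_0=d-\theta$ and
$$2\pi f_u(\lambda)=\big\{b\,\psi(|1-e^{i\lambda}|/b)\big\}^{-2\theta}.$$
Here $\psi$ is smooth and nondecreasing, $\psi=\frac12$ on $[0,\frac14]$, and $\psi(x)=x$ for $x\ge1$.

In the second model $2\pi f_u\to1$ uniformly and $|f_u(\lambda)-f_u(0)|\le C\theta(|\lambda|/b)^\beta$. So Assumption 1 holds for small $c_1$. Let $\gamma_h$ and $\ell_h$ be the Fourier coefficients of $2\pi f_u$ and of its logarithm. Integrating by parts once or twice gives
$$|\gamma_h|+|\ell_h|\le C\theta\min\{h^{-1}\log n,\ b^{-1}h^{-2}\},\qquad h\ge1. \tag{13}$$
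The causal factor $c(z)=\exp(\ell_0/2+\sum_{h\ge1}\ell_hz^h)$ is bounded by a constant on the unit disc. Therefore
$$\sum_rrc_r^2=\frac1\pi\int_{|z|<1}|c'(z)|^2\le C\sum_hh\ell_h^2\le C\theta^2(\log n)^3\to0,$$
and Assumption 2 holds. Both models belong to $\mathcal P_n(d)$.

*Their distance.* Let $P$ and $P^\circ$ be the projections onto the complements of $T_d\mathbb C^M$ and $C_d\mathbb C^M$. The observations are equivalent to $PT_dX$. The covariance of $T_dX$ is $I$ in the first model and $T_\theta\operatorname{Cov}(u)T_\theta'$ in the second.

The matrix $D(2\pi f_u(\lambda_j))$ has entries $\sum_r\gamma_{t-s+rn}$. By (13), it differs from $\operatorname{Cov}(u)$ by $o(1)$ in $\|\cdot\|_2$. Both $T_\theta$ and $C_\theta$ are within $C\theta\log n$ of $I$ in operator norm, by (18) below. Hence Lemma 4.1 and (17) give $\|T_\theta-C_\theta\|_2=o(1)$.

The second covariance is therefore $I+D(y)$ up to $o(1)$ in $\|\cdot\|_2$, where $y_j=\{\sigma_j/(b\psi(\sigma_j/b))\}^{2\theta}-1$. The vector $y$ vanishes outside $\mathcal B=\{j:\sigma_j\le b\}$, and $|y_j|\le C\theta(1+\log(b/\sigma_j))$ on $\mathcal B$. Thus $|y|^2\le C\theta^2nb$.

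The total variation distance between $N(0,I)$ and $N(0,I+Q)$ is at most $C\|Q\|_2$, by Pinsker's inequality. Using Lemma 4.1 to replace $P$ by $P^\circ$, the distance between the two laws of the observations is at most
$$C\|P^\circ D(y)P^\circ\|_2+o(1), \tag{14}$$
uniformly in $M$. If (14) is at most $\frac13$, every estimator errs by at least $\theta/2$ with probability at least $\frac13$ in one of the two models. It therefore suffices to bound the norm in (14), or its mean over $M$, by $Cc_1$.

For $d\ge0$ or $K=0$, the bound $\|P^\circ D(y)P^\circ\|_2\le|y|$ does this. Now let $d<0$. The range of $P^\circ$ consists of the vectors $z=C_{-d}'v$ with $v\in\mathbb C^O$, and for these $|\hat z_j|^2=f_j|\hat v_j|^2$.

*The least favourable pattern.* Put $\tau=\lceil n/K\rceil$. Delete the multiples of $\tau$, together with any further dates needed to make $K$ in all. Restoring those further dates only adds information. So does lengthening the sample to a multiple of $\tau$, which at most doubles $n$. We may thus assume that $\tau$ divides $n$ and that $M$ is the set of its multiples.

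Every $v\in\mathbb C^O$ then satisfies $\sum_{r=0}^{\tau-1}\hat v_{j+rn/\tau}=0$. By the Cauchy–Schwarz inequality,
$$|\hat v_j|^2\le\Big(\sum_{r=1}^{\tau-1}f_{j+rn/\tau}^{-1}\Big)\sum_{r=1}^{\tau-1}|\hat z_{j+rn/\tau}|^2.$$
Suppose $b\le1/\tau$. Then $|j|\le n/(4\tau)$ on $\mathcal B$, so the index sets for different $j\in\mathcal B$ are disjoint. The first factor is at most
$$C\sum_{r=1}^\tau(r/\tau)^{2d}\le C\kappa^{2d}+C\kappa^{-1}\int_\kappa^1x^{2d}dx\le C/N_*(d),$$
where we used $N_*(d)\le C\kappa^{-2d}$. Since $f_j\le b^{-2d}$ on $\mathcal B$,
$$\sum_{j\in\mathcal B}|\hat z_j|^2\le C\min\{1,b^{-2d}/N_*(d)\}\,|z|^2. \tag{15}$$
If $b>1/\tau$, (15) is trivial, because $b^{-2d}\ge cN_*(d)$. It follows from (15) and (6) that
$$\|P^\circ D(y)P^\circ\|_2\le\|D(1_{\mathcal B})P^\circ\|^2|y|\le C\theta(nb)^{1/2}\min\{1,b^{-2d}/N_*(d)\}\le Cc_1.$$
This proves Theorem 2.2(b).

*Independent deletion.* Fix an integer $s\ge-d$. With probability tending to one, $K>s$, and we work on this event. Let $h_t$ be the cyclic distance from $t$ to the $s$th missing date after it. Each moment of $h_t$ is bounded uniformly in $n$.

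Let $v\in\mathbb C^O$, and take differences cyclically. By Newton's formula, $v$ differs on $[t,t+h_t]$ from a polynomial of degree less than $s$ by at most $h_t^{s-1}\sum_{r=t}^{t+h_t}|\Delta^sv_r|$. Lagrange interpolation at the $s$ zeros of $v$ then gives
$$|v_t|^2\le Ch_t^{4s}\sum_{r=t}^{t+h_t}|\Delta^sv_r|^2.$$
Divide by $\Lambda_t=h_t^{4s+2}$ and sum over $t$. Since $h_t\ge\max(r-t,1)$ in each term,
$$\sum_t|v_t|^2/\Lambda_t\le C\sum_r|\Delta^sv_r|^2\le Cv^*D(f)v. \tag{16}$$
Let $\Sigma$ and $\Gamma$ be the restrictions of $D(f)$ and $D(fy)$ to $O\times O$. By (16),
$$\|P^\circ D(y)P^\circ\|_2^2=\|\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\|_2^2\le C\sum_{t,t'}\Lambda_t\Lambda_{t'}|D(fy)_{tt'}|^2.$$
The mean of the right side is at most $C|fy|^2\le C\theta^2nb^{1-4d}=Cc_1^2$. This completes the proof of Theorem 2.3. □

**4. Technical lemmas.** The first lemma is an instance of the familiar low-rank approximation of Hankel moment matrices; see [2]. We use it with the following consequence of the singular value decomposition. If an $n\times n$ matrix $Q$ is within $n^{-2}$ in operator norm of a matrix of rank $r$, then
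$$\|Q\|_1\le r\|Q\|+n^{-1}. \tag{17}$$

LEMMA 4.1. *For each $A>0$, uniformly over bounded $d$, the matrix $T_d-C_d$ is within $n^{-A}$ in operator norm of a matrix of rank $O((\log n)^2)$. If $P^\circ$ is the projection onto the complement of $C_d\mathbb C^M$, then $\|P-P^\circ\|_1\le C(\log n)^2$. This holds whether or not the polynomials are included in the definition of $P$.*

PROOF. Let $\pi_r(d)$ be the coefficients of $(1-z)^d$. For $0<d<1$ and $r\ge1$, the beta integral gives $\pi_r(d)=-\int_0^1x^{r-1}\,d\omega(x)$ for a positive measure $\omega$. Moreover $\int(1-x)^{-1}d\omega=\sum_{r\ge1}|\pi_r(d)|=1$. Apart from a rank-one term due to frequency zero, the $(t,s)$ entry of $C_d-T_d$ is
$$\sum_{r\ge1}\pi_{t-s+rn}(d)=-\int_0^1x^{t-1}x^{n-s}\,\frac{d\omega(x)}{1-x^n},$$
and the last measure has mass at most one.

The vector $(z^{t-1})_{t\le n}$ has norm at most $n^{1/2}$ on the unit disc. On $[1-2^{-a},1-2^{-a-1}]$, the first $r$ terms of its Taylor series about the left endpoint therefore have error at most $n^{1/2}2^{1-r}$. For $x\ge1-2^{-a_0}$, it is within $n^{3/2}2^{-a_0}$ of its value at $1$. Taking $r$ and $a_0$ to be large multiples of $\log n$ proves the first claim for $0\le d<1$.

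For these $d$, the matrices $T_d^{\pm1}$ and $C_d^{\pm1}$ have norm at most $n$. The general case follows from $T_d^{-1}-C_d^{-1}=T_d^{-1}(C_d-T_d)C_d^{-1}$ and by telescoping a bounded number of factors.

Including the polynomials changes $P$ by a projection of rank at most $q+1$, so omit them. Let $J$ be the inclusion of $\mathbb C^M$, and let $+$ denote the pseudoinverse. Then
$$P^\circ(I-P)=P^\circ(T_d-C_d)J(T_dJ)^+,\qquad\|(T_dJ)^+\|\le n^C.$$
The left side is a contraction, so (17) bounds its trace norm by $C(\log n)^2$. The same holds for $P(I-P^\circ)$. Finally, $P^\circ-P=P^\circ(I-P)-(I-P^\circ)P$. □

LEMMA 4.2. *Let Assumptions 1–3 hold, $|\theta|\le\delta_n$ and $Y=T_\theta u$.*

(a) *For nonrandom Hermitian $Q$, we have $Y'QY=O_2(\|Q\|_1)$. If $Q_{[jj]}=0$ for all $j$, then $Y'QY=O_2(\|Q\|_2)$.*

(b) *For admissible $a$,*
$$\sum_ja_jI_Y(\lambda_j)=G_0\sum_ja_j\lambda_j^{2\theta}|\hat\varepsilon_j|^2+O_2\big(m(m/n)^\beta+(\log n)^5\big).$$

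PROOF. Under Assumption 3, the moments of $\varepsilon$ up to order four are those of an independent sequence. Hence $\operatorname{Var}(\varepsilon'Q\varepsilon)\le C\|Q\|_2^2$.

From $\pi_r(\theta)=-(\theta/r)\prod_{s=1}^{r-1}(1-\theta/s)$ we get
$$|\pi_r(\theta)|\le C|\theta|/r,\qquad1\le r\le n. \tag{18}$$
Thus $\|T_\theta\|\le C$. Since $f_u$ is bounded, $Y=A\varepsilon$ with $\|A\|\le C$, where $\varepsilon=(\varepsilon_t)_{t\le n}$.

Wrapping $T_\theta$ around into a circulant changes it by squared Hilbert–Schmidt norm $\sum_{r<n}r\pi_r(\theta)^2\le C$. Replacing the filter of $u$ by the circulant with coefficients $c_0,\dots,c_{n-1}$ changes it by at most $2\sum rc_r^2$ in the same sense. Consequently,
$$\hat Y_j=\phi_j\hat\varepsilon_j+(R\varepsilon)_j,\qquad|\phi|_\infty+\|R\|_2\le C, \tag{19}$$
with nonrandom $\phi$ and $R$. So $\|\operatorname{Cov}(Y)\|\le C$ and $\|\operatorname{Cov}(Y)-D(|\phi_j|^2)\|_2\le C$. These facts give the two bounds on the mean in (a), and the variance is at most $C\|Q\|_2^2$.

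For (b), put $v_j=E|\hat Y_j|^2$ and $t_j=2\pi G_0\lambda_j^{2\theta}$. Integrating Assumption 1 against Fejér's kernel gives
$$E|\hat u_j|^2=2\pi G_0+O\big((m/n)^\beta+n^{-1}\log n\big),\qquad1\le j\le m.$$
By Lemma 4.1 and (17), $\operatorname{Cov}(Y)-C_\theta\operatorname{Cov}(u)C_\theta'$ has trace norm $O((\log n)^2)$. Hence
$$v_j=t_j+O((m/n)^\beta)+e_j,\qquad\sum_{j=1}^m|e_j|\le C(\log n)^2.$$
This bounds the mean of $\sum a_j(|\hat Y_j|^2-t_j|\hat\varepsilon_j|^2)$ as required. By (19), its standard deviation is at most
$$C|a|_\infty+C\Big\{\sum_ja_j^2(|\phi_j|^2-t_j)^2\Big\}^{1/2}.$$
Since $\sum_j(|\phi_j|^2-v_j)^2\le C$, this is $O((\log n)^5+m^{1/2}(m/n)^\beta)$. □

LEMMA 4.3. (a) *In the setting of Section 3.1, if $H$ is invertible, then $\sum_ja_j(\tilde I_j-I_Y(\lambda_j))=O_2(e(a))$.*

(b) *If $\max_jp_j\le\frac13$, then $H$ is invertible, and for real $x$,*
$$x'H^{-1}x\le\sum_j(1+11p_j)x_j^2,\qquad|H^{-1}x|_\infty\le\tfrac92|x|_\infty.$$

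PROOF. (a) Put $x=aF/f$, $\omega=H^{-1}x$ and $B=S\Pi D(\omega)\Pi S$. By (2), $2\pi\sum a_j\tilde I_j=Y'PBPY$. Also
$$B_{[jj]}=(f_j/F_j)(H\omega)_j=a_j,\qquad\|B\|_2^2\le\|\Pi D(\omega)\Pi\|_2^2=\omega'H\omega.$$
So $B-D(a)$ has zero Fourier diagonal, and $\|B-D(a)\|_2^2\le x'H^{-1}x-|a|^2$.

The range of $S\Pi$ is orthogonal to $C_d\mathbb C^M$, so $B=P^\circ BP^\circ$. By Lemma 4.1, $\|PBP-B\|_1\le C(\log n)^2|\omega|_\infty$. Apply Lemma 4.2(a) to $B-D(a)$ and to $PBP-B$.

(b) Since $\Pi^2=\Pi$, row $j$ of $H$ has diagonal entry $(1-p_j)^2$ and off-diagonal sum $p_j(1-p_j)$. Thus $H$ is diagonally dominant with margins $(1-p_j)(1-2p_j)\ge\frac29$. This gives the second bound. It also gives $H\succeq\operatorname{diag}((1-p_j)(1-2p_j))$. The first bound follows because $\{(1-p)(1-2p)\}^{-1}\le1+11p$ on $[0,\frac13]$. □

Let $\mathcal E=\{\hat v:v\in\mathbb C^M\}$. This $K$-dimensional space of sequences on $\mathbb Z_n$ is invariant under translation. The projection onto it has constant diagonal $\kappa$. By the definition of $\Pi$,
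$$p_j=p_{-j}=\sup_{0\ne z\in\mathcal E}\frac{|z_j|^2/F_j}{\sum_r|z_r|^2/F_r}. \tag{20}$$
Part (a) of the next lemma is a discrete form of the argument in [4]. Part (b) removes a neighbourhood of frequency zero at the cost of a constant factor, which is what positive values of $d$ require.

LEMMA 4.4. *For every $z\in\mathcal E$:*

(a) *$(s+1)|z_j|^2\le K\sum_{|r-j|\le s}|z_r|^2$ for integers $0\le s\le n/2$;*

(b) *$|z_j|^2\le14\kappa\sum_{|r|\ge j/2}|z_r|^2$ for $2\le j\le n/2$.*

PROOF. (a) Restrict $\mathcal E$ to $\{0,\dots,s\}$. The projection onto the restricted space has trace at most $K$, so its diagonal is at most $K/(s+1)$ at some $r_0$. Thus $(s+1)|z_{r_0}|^2\le K\sum_{r=0}^s|z_r|^2$ for all $z\in\mathcal E$. Translate $r_0$ to $j$.

(b) If $j>n/3$, apply (a) with $s=\lfloor j/2\rfloor$. Otherwise, let $U=\{-2j+1,\dots,0\}$. The quadratic form $\sum_{r\in U}|z_r|^2$ has trace $2j\kappa$ on $\mathcal E$. Its eigenvectors with eigenvalue at most $\frac12$ therefore span a subspace $\mathcal E_1$ of codimension at most $4j\kappa$. For $z\in\mathcal E_1$ and every $r$,
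$$|z_r|^2\le\kappa|z|^2\le2\kappa\sum_{r'\notin U}|z_{r'}|^2.$$
Restrict both spaces to the complement of $U$. The projection onto the restriction of $\mathcal E_1$ has diagonal at most $2\kappa$. The projection onto the restriction of $\mathcal E$ exceeds it by a projection of rank at most $4j\kappa$. So at some $r_0\in\{1,\dots,\lfloor j/2\rfloor\}$, the larger projection has diagonal at most
$$2\kappa+4j\kappa/\lfloor j/2\rfloor\le14\kappa.$$
Hence $|z_{r_0}|^2\le14\kappa\sum_{r\notin U}|z_r|^2$ on $\mathcal E$. Translate $r_0$ to $j$. The translate of $U$ contains $\{|r|\le j/2\}$, and (b) follows. □

LEMMA 4.5. *The following hold uniformly in $M$ and in bounded $d$.*

(a) *If $d\ge0$ and $F=f$, then $p_j\le14\cdot4^d\kappa$.*

(b) *Let $d<0$ and $F=f+N$, with any $N\ge0$. For each $\epsilon>0$ there are $A,\kappa_1>0$ such that $p_j\le\epsilon$ whenever $\kappa\le\kappa_1$ and $F_j\ge AN_*(d)$. In particular, for small $\kappa$, the number $N$ in Step 3 exists and is at most $CN_*(d)$.*

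(c) *In the setting of (b), if there are $g$ gaps, then $p_j\le C\{\kappa+gn^{-1}F_j^{1/(2d)}\}$.*

PROOF. We may assume $K\ge1$ and $0\le j\le n/2$.

(a) If $j\le1$, then $F_j$ is maximal, so $p_j\le\kappa$. Otherwise, $\sigma_r\ge\sigma_j/2$ for $|r|\ge j/2$, and Lemma 4.4(b) applies in (20).

(b) Put $\alpha=-2d$ and $n_0=\lfloor n/2\rfloor$. Define $W_s=1/F_{\min(j+s,n_0)}$ for $0\le s\le n_0$, and $W_{n_0+1}=0$. This sequence is nonincreasing, and $W_{|r-j|}\le1/F_r$. Multiply Lemma 4.4(a) by $W_s-W_{s+1}$ and sum over $s$ to obtain
$$|z_j|^2\sum_{s=0}^{n_0}W_s\le K\sum_r|z_r|^2/F_r.$$
Since $W_s\ge c/\{F_j+(s/n)^\alpha\}$,
$$p_j\le\frac{C\kappa}{\Phi(F_j)},\qquad\Phi(y)=\int_0^1\min(1,yx^{-\alpha})\,dx. \tag{21}$$

Fix $B\ge1$ and let $\kappa\le1/(2B)$. If $y\ge(B\kappa)^\alpha$, then $\Phi(y)\ge B\kappa$. Otherwise, use
$$\int_\kappa^{B\kappa}x^{-\alpha}dx\le(2B)^\alpha\int_{B\kappa}^{2B\kappa}x^{-\alpha}dx$$
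to get
$$\Phi(y)\ge y\int_{B\kappa}^1x^{-\alpha}dx\ge\frac{y\kappa}{\{1+(2B)^\alpha\}N_*(d)}.$$
In either case, $\Phi(y)\ge B\kappa$ once $y\ge AN_*(d)$ with $A$ large. Taking $B$ large in (21) proves the first claim.

For the second claim, take $\epsilon=\frac13$ and $N=AN_*(d)$. The smallest admissible value of $N$ is attained, because the leverages are continuous in $N$.

(c) Let $\chi$ be any sequence on $\mathbb Z_n$ that equals one on $M$. For $v\in\mathbb C^M$ we have $v=\chi v$, so $\hat v_j=n^{-1/2}\sum_r\hat\chi_r\hat v_{j-r}$. The Cauchy–Schwarz inequality and (20) give
$$p_j\le\frac1{nF_j}\sum_r|\hat\chi_r|^2F_{j-r}\le\frac Cn\Big\{|\chi|^2+F_j^{-1}\sum_{r\ne0}\sigma_r^\alpha|\hat\chi_r|^2\Big\}.$$
Fix an integer $s\ge\alpha/2$ and put $h=\lceil F_j^{-1/\alpha}\rceil$. Let $\chi$ be the indicator of the $sh$-neighbourhood of $M$, smoothed $s$ times by a moving average of length $h$. Then $0\le\chi\le1$ and $|\Delta^s\chi|_\infty\le Ch^{-s}$. Both sequences have at most $K+Cgh$ nonzero entries. Since $F_j^{-1}\sigma_r^\alpha\le1+(h\sigma_r)^{2s}$, Parseval's identity gives $p_j\le C(K+gh)/n$. The claim follows because $g\le K$. □

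LEMMA 4.6. *Let $d\le k$ be bounded below by a positive constant, and let $F=f$. Suppose that the longest gap is at most $n^{o(1)}$, that $r_n\ge n^{-o(1)}$, that $m\le n^{4/5}$ and that $(\log n)^5=o(m^{1/2})$. Then $H$ is invertible and $\bar e=o(m^{1/2})$.*

PROOF. Let $h\ge1$ bound the lengths of the cyclic runs of missing dates, with $h=n^{o(1)}$. Each entry of $v\in\mathbb C^M$ is a sum of at most $h$ consecutive increments. Hence $|v|^2\le h^2\sum_{j\ne0}\sigma_j^2|\hat v_j|^2$. The terms with $\sigma_j\le1/(2h)$ contribute at most $|v|^2/4$, so
$$|v|^2\le Ch^{2+2d}\sum_j\sigma_j^{2d}|\hat v_j|^2.$$
By (20),
$$p_j\le Ch^{2+2d}\sigma_j^{2d}. \tag{22}$$

For real $y$, put $|y|_H^2=y'Hy=\|\Pi D(y)\Pi\|_2^2$. Then
$$0\le y'(I-H)y\le2\|(I-\Pi)D(y)\|_2^2=2\sum_jp_jy_j^2. \tag{23}$$

Let $V$ be $C_{k-d}$ with its eigenvalue at frequency zero replaced by $0$. Let $J_k$ be restriction to $O_k$. The matrix $VC_d$ is the cyclic $k$th difference, so $J_kVC_d$ vanishes on $\mathbb C^M$. That is, $J_kV=J_kV\Pi$. Restriction to $O_k\times O_k$ keeps at least a fraction $r_n$ of each cyclic diagonal of a circulant. Therefore
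$$r_n\sum_{j\ne0}\sigma_j^{4(k-d)}y_j^2\le\|J_kVD(y)V'J_k'\|_2^2\le C|y|_H^2. \tag{24}$$

By (22), there is $\tau=n^{-o(1)}$ such that $p_j\le\frac14$ whenever $\sigma_j\le\tau$. Split $y=y^{(1)}+y^{(2)}$ according as $\sigma_j\le\tau$ or not. Then (24) gives $|y^{(2)}|\le n^{o(1)}|y|_H$. By (23),
$$|y^{(1)}|\le\sqrt2\,|y^{(1)}|_H\le\sqrt2\,\big(|y|_H+|y^{(2)}|\big).$$
Thus $n^{-o(1)}I\preceq H\preceq I$. For admissible $a$, the spectral theorem, (22) and (23) now give
$$a'H^{-1}a-|a|^2+|H^{-1}a-a|^2\le n^{o(1)}a'(I-H)a\le n^{o(1)}(m/n)^{2d}m.$$
So $\bar e\le n^{o(1)}(m/n)^dm^{1/2}+C(\log n)^5=o(m^{1/2})$. □

LEMMA 4.7. *If $r_n\ge n^{-o(1)}$, then $\tilde d-d_0=o_p(\delta_n)$ uniformly over $\mathcal P$.*

PROOF. Put $s=k-d_0\ge2$. For $t\in O_k$, we have $\Delta^kX_t=(T_su)_t$. This differs by $O_2(t^{-3/2})$ from a stationary process with spectral density $f_Z(\lambda)=|1-e^{i\lambda}|^{2s}f_u(\lambda)$ and autocovariances $\gamma_Z$.

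For $|h|\le2R$, the average $\tilde\gamma(h)$ has $n_h\ge nr_n-2R$ terms. Its bias is $O(1/n_h)$. Its variance is $O(1/n_h)$, by the variance bound in the proof of Lemma 4.2 and $\|T_s\|\le C$. Hence $\tilde\gamma(h)=\gamma_Z(h)+O_2(n^{-1/2+o(1)})$.

Let $\mathcal W(x)=\int w(y)e^{ixy}dy$. By Assumption 1, $|f_Z(\lambda)-G_0|\lambda|^{2s}|\le C|\lambda|^{2s+\beta}$ on the whole real line. Poisson summation gives
$$\sum_hw(h/R)\gamma_Z(h)=\int_{\mathbb R}\mathcal W(x)f_Z(x/R)\,dx=G_0R^{-2s}\Big\{\int_{\mathbb R}\mathcal W(x)|x|^{2s}dx+O(R^{-\beta})\Big\}.$$
The last integral is bounded away from zero, and $R=n^{o(1)}$. Therefore
$$A(R)/A(2R)=4^s\{1+O_p(R^{-\beta})\}.$$
The result follows because $R^{-\beta}=o(\delta_n)$. □
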